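# Pup Matching: A Performance Ratio Below 2 on Two-Way Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

Pup Matching asks for the cheapest way to move trailers between given origins and destinations when a cab can tow two for the price of one. Sending each trailer alone on a shortest path is a 2-approximation, and Bossert and Magnanti asked for an algorithm with a smaller ratio. We give one for two-way networks (equal costs in both directions) that are planar, exclude a fixed minor, or have bounded doubling dimension. The number and placement of the origin-destination pairs are unrestricted. The ratio is $2-2^{-O(h)}$ when the network has no $K_h$ minor or has doubling dimension at most $h$. The improvement is very small, but it does not depend on the size of the instance. The algorithm creates no waiting rings, and its guarantee holds even against the Network Loading relaxation, which permits them. The two-way assumption cannot be dropped: on planar acyclic networks, every constant ratio below 2 is $\mathcal{NP}$-hard to achieve.

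## 1 Introduction

Less-than-truckload carriers move much of their freight in short semitrailers called pups. One cab pulls two pups for about the cost of pulling one, and a pup can change cabs at any terminal. Good coordination can therefore remove as much as half of the line-haul cost. We ask whether an efficient algorithm can be sure of recovering some fixed share of the cost whenever nearly half can be removed. This is equivalent to asking for a performance ratio below 2.

Li, McCormick, and Simchi-Levi [9] studied the problem for an arbitrary cab capacity under the name point-to-point delivery. They proved strong $\mathcal{NP}$-hardness and solved the case of a fixed number of items. Larsson, Sennton, and Larson [8] proved that the related problem of truck platooning is $\mathcal{NP}$-hard on planar networks.

Bossert and Magnanti [4] relaxed Pup Matching to a Network Loading Problem (NLP). They observed that an NLP solution can contain a *waiting ring*, a cycle of pups each waiting for the next. They also analyzed four heuristics and found that each has ratio exactly 2. Their matching heuristic gives each pup only one partner, whereas a long trip may need many. Their shortest path heuristics route a pup without regard to the pups that come later. They closed by asking for a ratio below 2.

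The general methods of capacitated network design aim at guarantees independent of the capacity. Awerbuch and Azar [2] obtained a polylogarithmic ratio on undirected networks, and Hassin, Ravi, and Salman [6] obtained constant ratios for a single sink. These bounds do not improve on 2 when the capacity is 2. We know of no published ratio below 2 for arbitrary origin-destination pairs on planar networks.

We obtain such a ratio on two-way networks that exclude a fixed minor or have bounded doubling dimension. These include all two-way planar networks, as well as the two-way city grids and complete Euclidean networks tested in [4]. Our algorithm routes pups from longest trip to shortest, and it offers each pup a discount for giving rides to pups not yet routed. Leaders and followers also appear in the platooning method of van de Hoef, Johansson, and Dimarogonas [13].

The difficulty lies in the analysis. An optimal solution might give each pup a great many partners, each for a negligible distance, and the algorithm cannot reproduce such an arrangement. We show that on the networks above such an arrangement forces other savings that the algorithm does find. At each length scale we use a theorem of Bourneuf and Pilipczuk [5]. To combine the scales, we use the principle that a set of short total length looks like a single line at most places and scales. That principle comes from Jones [7] and, in metric spaces, Schul [12], and similar accounting occurs for light spanners [3]. We prove the version we need directly.

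Section 2 defines the problem and states the results. Section 3 presents the algorithm, Section 4 analyzes it, and Section 5 lists open questions. The appendix proves hardness for planar one-way networks.

## 2 Formulation, Notation, and Complexity

### 2.1 Modeling Assumptions

We adopt the model of [4]. Cabs are available at every node, changing cabs is free, and there are no deadlines. Two pups share a cab only if they cross the same arc in the same direction at the same time.

A network is *two-way* if it arises from a connected undirected graph with positive edge costs by replacing each edge with two opposite arcs of that cost. Planarity and minors refer to the undirected graph, so planar networks have no $K_5$ minor. The network has *doubling dimension* at most $h$ if every ball in the shortest path metric on its nodes is covered by $2^h$ balls of half the radius.

### 2.2 Problem Statement

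> **Pup Matching**
> **Instance:** A network $G=(N,A)$ with arc costs $c_a$, and a list of pups $j=1,\dots,K$ with origins $O_j$ and destinations $D_j$.
> **Problem:** Find a cheapest sequence of dispatches that delivers every pup. A dispatch on arc $a$ costs $c_a$ and moves one or two pups standing at the tail of $a$ to its head.

The NLP relaxation with capacity $C$ chooses an $O_j$–$D_j$ path for each pup and ignores timing. If $n_a$ denotes the number of chosen paths that use arc $a$, its value is

$$\mathrm{OPT}_C=\min\sum_{a\in A}c_a\left\lceil n_a/C\right\rceil .$$

The value $\mathrm{OPT}_2$ is a lower bound for Pup Matching.

We write $d(u,v)$ for shortest path distance, $|W|$ for the cost, or length, of a walk $W$, and $W[u,v]$ for the part of $W$ between $u$ and $v$. Let $d_j=d(O_j,D_j)$, and number the pups so that $d_1\ge\dots\ge d_K>0$. For a set $J$ of pups let $d(J)=\sum_{j\in J}d_j$. The cost of sending all pups alone is $S=\sum_j d_j$, and $S\le C\cdot\mathrm{OPT}_C$.

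### 2.3 Approximability

**Theorem 1** *For every integer $h\ge2$ there are a constant $\delta=2^{-O(h)}>0$ and a deterministic polynomial time algorithm with the following property. Suppose that $G$ is a two-way network that has no $K_h$ minor or has doubling dimension at most $h$. Then the algorithm returns a feasible Pup Matching solution of cost at most*

$$(1-\delta)\,C\cdot\mathrm{OPT}_C\qquad\text{for every integer } C\ge2 .$$

**Corollary 1** *On the networks of Theorem 1, Pup Matching and its NLP formulation have $(2-2\delta)$-approximation algorithms, and forbidding waiting rings raises the optimal cost by a factor of at most $2-2\delta$.*

Sections 3 and 4 prove Theorem 1. Planarity without the two-way assumption is not enough.

**Theorem 2** *For every constant $\beta<2$, it is $\mathcal{NP}$-hard to approximate Pup Matching, or its NLP formulation, within the factor $\beta$ on planar acyclic networks.*

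**Proof.** The reduction appears in Appendix A. □

## 3 The Leader Approximation

Throughout Sections 3 and 4 the network is two-way. If pup $j$ is carried free of charge from node $u$ to node $v$ and otherwise travels alone, its *gain* is

$$g_j(u,v)=d_j-d(O_j,u)-d(v,D_j).$$

By the triangle inequality, $g_j(u,v)\le\min\{d_j,d(u,v)\}$. The algorithm has one parameter $\epsilon\in(0,1)$.

**Leader Approximation (LA).** For $i=1,\dots,K$, perform the following steps unless pup $i$ is already a follower.

1. Declare $i$ a *leader*. Form an auxiliary graph on $N$ with an arc of length $d(u,v)$ from each node $u$ to each other node $v$.
2. For each pup $j>i$ that is not yet a follower, and each pair $u,v$ with $g_j(u,v)\ge\epsilon d_j$, add an arc from $u$ to $v$ labeled $j$, with the discounted length
$$d(u,v)-\frac{g_j(u,v)^2}{8d_j}.$$
3. Find a shortest $O_i$–$D_i$ path in the auxiliary graph, and write its length as $d_i-s_i$, so that $s_i\ge0$. Route $i$ through the nodes of this path in order, using shortest paths of $G$ between them.
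4. Each pup $j$ whose label appears on the path becomes a *follower*. Among the path's arcs labeled $j$, choose an arc $(u,v)$ of largest gain. Pup $j$ travels alone to $u$, rides with $i$ to $v$, and continues alone to $D_j$.

A leader can collect several discounts for a follower that rides only once. The quadratic form of the discount keeps this overcounting harmless.

**Lemma 1** *LA runs in polynomial time and returns a feasible solution of cost at most*

$$S-\sum_{\text{leaders } i}s_i-\frac{\epsilon}{2}\sum_{\text{followers } j}d_j .$$

**Proof.** A labeled arc $(u,v)$ with gain $g$ has length at least $d(u,v)-g/8\ge7g/8$. All lengths are thus positive, and LA solves at most $K$ shortest path problems of polynomial size.

To implement the solution, first move all followers to their boarding nodes, then move the leaders one at a time, and finally deliver the followers. A leader has at most one companion at a time, and no waiting ring occurs.

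Let $j$ be a follower of $i$. Let $(u_1,v_1),\dots,(u_n,v_n)$ be the arcs labeled $j$ on the path of $i$, in order, with gains $g_1,\dots,g_n$ and largest gain $g^*$. Since the gains are positive and distances are symmetric,

$$d(u_1,v_n)\le d(u_1,O_j)+d_j+d(D_j,v_n)\le3d_j .$$

The auxiliary path is shortest between $u_1$ and $v_n$, so $\frac78\sum_t g_t\le3d_j$. The discounts attributed to $j$ therefore total at most $g^*\sum_t g_t/(8d_j)\le\frac37g^*$.

The true cost of leader $i$ is $d_i-s_i$ plus its discounts, and follower $j$ pays $d_j-g^*$. Net of its discounts, each follower saves at least $\frac47g^*\ge\epsilon d_j/2$. □

The next lemma says that a leader with small $s_i$ cannot have passed up many useful rides.

**Lemma 2** *Let $i$ be a leader, let $W$ be an $O_i$–$D_i$ walk, and let $\alpha\ge\epsilon$. Call a subwalk $I=W[u,v]$ $\alpha$-good if $g_j(u,v)\ge\max\{\alpha d_j,|I|/2\}$ for some leader $j>i$. The $\alpha$-good subwalks cover a part of $W$ of length at most*

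$$\frac{32}{\alpha}\,\bigl(s_i+|W|-d_i\bigr).$$

**Proof.** Let $\ell$ be the covered length. Take a minimal family of good subwalks with the same union, listed in order along $W$. The odd-numbered members do not overlap, nor do the even-numbered ones, and one of these two subfamilies has total length at least $\ell/2$.

A leader $j>i$ never becomes a follower, so it was available when $i$ was routed. Each member $I$ of the subfamily therefore corresponds to a labeled arc with discount at least $\alpha|I|/16$. Joining these arcs by unlabeled ones shows that $d_i-s_i\le|W|-\alpha\ell/32$. □

## 4 Performance Analysis

### 4.1 Landmarks

We use only one structural property of the network. Fix $\gamma=2^{-27}$.

**Definition 1** *The network has $M$-landmarks if, for every $L>0$, each path of length at most $2L$ can be assigned a node, its landmark at scale $L$, such that:*

*(a) the landmark is within $2\gamma L$ of some node of the path;*

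*(b) for each node $v$, the paths having a node within $\gamma L$ of $v$ have at most $M$ distinct landmarks.*

**Lemma 3** *The networks of Theorem 1 have $M$-landmarks with $M=2^{O(h)}$.*

**Proof.** Suppose first that $G$ has no $K_h$ minor. Given a totally ordered partition of the nodes, say that a part $Y$ is *weakly $r$-reachable* from a part $X$ if some path of length at most $r$ from $X$ to $Y$ meets no part earlier than $Y$. Bourneuf and Pilipczuk [5, Theorem 1.7] prove that for every $\rho>0$ there is an ordered partition into parts of diameter at most $\rho$ such that, for all $r>\rho$, at most

$$\binom{h-2+2\lceil4hr/\rho\rceil}{h-1}\left(12+\frac{8r}{\rho}\right)(h-1)$$

parts are weakly $r$-reachable from any one part. Take $\rho=\gamma L$ and $r=3L$, so that this bound is $2^{O(h)}$. Choose a representative node in each part.

Given a path $P$, let $U$ be the set of nodes within $\gamma L$ of a node of $P$, and let $Y$ be the earliest part meeting $U$. The landmark of $P$ is the representative of $Y$, which gives (a). Every $v\in U$ is joined to $Y$ by a path inside $U$ of length at most $2L+2\gamma L\le r$. Hence $Y$ is weakly $r$-reachable from the part containing $v$, which gives (b).

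If the doubling dimension is at most $h$, choose a maximal set of nodes with pairwise distances greater than $\gamma L$. Assign to each path a chosen node within $\gamma L$ of its first node. The landmarks counted in (b) lie within $3L$ of $v$, and such a ball contains $2^{O(h)}$ chosen nodes. □

Now set

$$\epsilon=10^{-28}/M,\qquad\kappa=\epsilon/6400 .$$

In particular, $\kappa\le\gamma/48$.

**Proposition 1** *Suppose that $G$ is two-way and has $M$-landmarks. Suppose also that there are $O_j$–$D_j$ paths of total length at most $(1+\kappa/40)S$ whose arcs, each counted once, cost at most $3S/5$. Then LA returns a solution of cost less than $(1-\kappa/100)S$.*

**Proof of Theorem 1.** Let $\delta=\kappa/100$. If $C\cdot\mathrm{OPT}_C>(1+\kappa/40)S$, then $S\le(1-\delta)C\cdot\mathrm{OPT}_C$, and LA costs at most $S$.

Otherwise the optimal NLP paths have total length at most $C\cdot\mathrm{OPT}_C\le(1+\kappa/40)S$. Their arcs, counted once, cost at most $\mathrm{OPT}_C\le3S/5$. By Lemma 3 and Proposition 1, LA costs at most $(1-\delta)S\le(1-\delta)C\cdot\mathrm{OPT}_C$. □

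The remainder of this section proves Proposition 1 by contradiction. **We assume its hypotheses, and we assume that LA costs at least $(1-\kappa/100)S$.**

We first show that many of the given paths share arcs with a large number of others. A very small sample of paths then touches each of them in two distant places. Either one sampled path runs close to both places, or the sample forks nearby. We show that a small sample cannot account for many pups in either way.

### 4.2 Taut Paths and Quiet Pups

Call a walk $P$ *taut* if every subwalk $P[u,v]$ has length at most $(1+\kappa)d(u,v)$. A taut walk is a simple path.

Starting from the paths of Proposition 1, repeatedly replace a subwalk that violates this inequality by a shortest path. The process ends, since the total length decreases and there are finitely many walks of bounded length. A step that inserts a path of length $b$ reduces the total length by more than $\kappa b$. The total never falls below $S$, so the inserted paths have total length at most $S/40$. We obtain taut $O_j$–$D_j$ paths $P_j$ such that

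$$\text{the arcs of }P_1,\dots,P_K,\text{ each counted once, cost at most }5S/8. \tag{1}$$

Call pup $i$ *quiet* if it is a leader and $s_i\le\kappa d_i$. In the bound of Lemma 1, every other pup $j$ contributes a saving of at least $\kappa d_j$. Our assumption therefore gives

$$\sum_{\text{quiet } j}d_j\ge0.99\,S. \tag{2}$$

A path $Q$ *shadows* pup $j$ if $Q$ has two nodes at distance at least $d_j/25$ from each other, each within $4\gamma d_j$ of a node of $P_j$. Many pups shadowed by one path could share cabs along it, so they cannot all be quiet.

**Lemma 4** *If $Q$ is taut and $J$ is the set of quiet pups that it shadows, then $d(J)\le200|Q|$.*

**Proof.** For $j\in J$, let $x',y'$ be the two nodes of $Q$, and let $x,y$ be the nearby nodes of $P_j$, named so that $x$ precedes $y$. Let $I_j$ be the part of $Q$ traversed from $x'$ to $y'$. Then

$$d_j/25\le|I_j|\le(1+\kappa)\bigl(|P_j[x,y]|+8\gamma d_j\bigr),$$

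and hence

$$d(O_j,x')+|I_j|+d(y',D_j)\le\bigl((1+\kappa)^2+17\gamma\bigr)d_j\le(1+10^{-6})d_j. \tag{3}$$

Split $J$ into two classes according to the direction of $I_j$ along $Q$. It suffices to bound each class by $100|Q|$.

Fix a class and a member $i$. Let $W$ go by a shortest path from $O_i$ to the start of $I_i$, follow $I_i$, and continue by a shortest path to $D_i$. By (3), $|W|-d_i\le10^{-6}d_i$.

Suppose that $j>i$ is in the same class and that $I_j$ meets the middle half of $I_i$, measured by length. Then $I=I_i\cap I_j$ is a subpath, say from $u$ to $v$, with

$$|I|\ge\min\{|I_j|,|I_i|/4\}\ge d_j/100 .$$

By (3), $g_j(u,v)\ge|I|-10^{-6}d_j\ge|I|/2\ge d_j/200$. So $I$ is a $(1/200)$-good subwalk of $W$. By Lemma 2, all such subwalks together cover length at most

$$6400(\kappa+10^{-6})d_i\le d_i/100\le|I_i|/4 .$$

A portion of the middle half of $I_i$ of length at least $|I_i|/4\ge d_i/100$ therefore lies in no later $I_j$ of the class. These portions are disjoint for different $i$, and they all lie on $Q$. □

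### 4.3 Pups with Many Partners

For each arc, list in increasing order the quiet pups $j$ whose paths $P_j$ use it. Say that each pup on the list *trails* its immediate predecessor on that arc. For quiet pups $i<j$, let $w_{ij}$ be the total cost of the arcs on which $j$ trails $i$. By (1) and (2),

$$\sum_{i<j}w_{ij}\ge0.99S-0.625S>0.36S. \tag{4}$$

Call the pair $(i,j)$ *heavy* if $w_{ij}\ge2\epsilon d_j$, and *light* otherwise.

**Lemma 5** *Heavy pairs contribute at most $S/100$ to the sum in (4).*

**Proof.** Let $(i,j)$ be heavy and write $w=w_{ij}$. Let $I=P_i[u,v]$ be the smallest subpath containing all arcs on which $j$ trails $i$. Both $u$ and $v$ lie on $P_j$. We first show that $u$ precedes $v$ there.

For a node $x$ of $P_j$, let $\theta(x)=|P_j[O_j,x]|$. Follow $I$ from $u$ to $v$. On each trailed arc, $\theta$ increases by the cost of the arc. Between consecutive trailed arcs, tautness of $P_j$ implies that $\theta$ changes by at most $1+\kappa$ times the length traveled. Thus

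$$\theta(v)-\theta(u)\ge w-(1+\kappa)(|I|-w).$$

If $v$ preceded $u$, the left side would be at most $-d(u,v)\le-|I|/(1+\kappa)$. Rearranging would give

$$w\le\frac{\kappa|I|}{1+\kappa}\le\kappa\,d(u,v)\le2\kappa d_j,$$

contradicting heaviness.

Since $u$ precedes $v$ and $|I|\ge2\epsilon d_j$,

$$g_j(u,v)\ge d_j-|P_j|+|P_j[u,v]|\ge\frac{|I|}{1+\kappa}-\kappa d_j\ge\frac{|I|}{2}\ge\epsilon d_j .$$

So $I$ is an $\epsilon$-good subwalk of $P_i$. At most one pup trails $i$ on any arc. By Lemma 2, the heavy pairs with first member $i$ contribute at most $(32/\epsilon)\cdot2\kappa d_i=d_i/100$. □

**Lemma 6** *There are sets $R$ and $B$ of quiet pups with $d(R)\le256\epsilon S$ and $d(B)>S/10$ that satisfy the following. For each $j\in B$, the path $P_j$ has two nodes at distance at least $d_j/10$ from each other, each lying on some path $P_a$ with $a\in R$ and $a<j$.*

**Proof.** A *light arc* of $j$ is an arc on which $j$ trails a pup $i$ with $(i,j)$ light. Let $B_0$ be the set of quiet pups $j$ whose light arcs cost at least $d_j/4$ in total. By (4) and Lemma 5,

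$$0.35S\le(1+\kappa)\,d(B_0)+\tfrac14\bigl(S-d(B_0)\bigr),$$

so $d(B_0)\ge S/8$.

For $j\in B_0$, list the light arcs in order along $P_j$. The *first zone* is the shortest initial part of the list with cost at least $d_j/16$, and the *last zone* is the shortest such final part. Each light arc costs less than $2\epsilon d_j$, so the zones are separated along $P_j$ by length at least $(1/8-4\epsilon)d_j$. By tautness, they are at distance at least $d_j/10$. Moreover, $j$ trails at least $1/(32\epsilon)$ distinct pups in each zone.

Put each quiet pup into $R$ independently with probability $128\epsilon$. Let $B$ consist of those $j\in B_0$ that trail a member of $R$ in both zones. A member of $B_0$ fails to be in $B$ with probability at most $2e^{-4}<0.04$.

By Markov's inequality, the event $d(B)<0.9\,d(B_0)$ has probability at most $0.4$, and the event $d(R)>256\epsilon S$ has probability at most $0.5$. Some outcome avoids both. □

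Fix these sets $R$ and $B$. The *scale* of $j\in B$ is the integer power of two $L$ with $L/2<d_j\le L$. Let $t_j$ be the landmark of $P_j$ at that scale. Name the two nodes from Lemma 6 $x_j$ and $y_j$, in such a way that

$$d(x_j,t_j)\ge d_j/20. \tag{5}$$

Let $P_{a_j}$ and $P_{b_j}$ be the corresponding sampled paths through $x_j$ and $y_j$. Since $a_j,b_j<j$, the two ends of each of these paths are more than $L/2$ apart.

Call $j$ *aligned* if $y_j$ is within $\gamma L$ of a node of $P_{a_j}$, and *forked* otherwise. An aligned pup is shadowed by $P_{a_j}$, so Lemma 4 gives

$$\sum_{\text{aligned } j}d_j\le200\sum_{a\in R}|P_a|\le400\,d(R). \tag{6}$$

For each scale $L$, consider the nodes $x_j$ of the forked pups of that scale. Let $X_L$ be a maximal subset of them with pairwise distances greater than $\gamma L$.

**Lemma 7** *The trip lengths $d_j$ of the forked pups of scale $L$ sum to at most $600ML|X_L|$.*

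**Proof.** Assign each such pup $j$ to a node $x\in X_L$ within $\gamma L$ of $x_j$, and group the pups by the pair $(x,t_j)$. By Definition 1(b), there are at most $M|X_L|$ groups.

For a group $(x,t)$, let $Q$ be a shortest $x$–$t$ path. For each member $j$, both $x$ and $t$ are within $2\gamma L\le4\gamma d_j$ of nodes of $P_j$. By (5), $d(x,t)\ge d_j/20-\gamma L\ge d_j/25$. So $Q$ shadows the whole group. Also $|Q|\le\gamma L+|P_j|+2\gamma L\le3L$, and Lemma 4 bounds the group by $600L$. □

### 4.4 Counting Forks over All Scales

It remains to bound $\sum_L L|X_L|$ without losing a factor for the number of scales.

Regard each undirected edge as a line segment whose length is its cost, and extend $d$ to the points of these segments. Tautness extends to interior points. Indeed, a shortest route between two points of a path $P$ either stays within one edge, or leaves and enters their edges at nodes of $P$, to which the original inequality applies.

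Let $F=\bigcup_{a\in R}P_a$, viewed as a set of points. For $r>0$, let $\Phi(r)$ be the infimum of the sum of diameters over all finite covers of $F$ by sets of diameter at most $r$. This is the quantity used to define one-dimensional Hausdorff measure. It is nonincreasing in $r$, and cutting the paths into short subpaths shows that

$$0\le\Phi(r)\le2\,d(R). \tag{7}$$

**Lemma 8** *Let $Y_1,\dots,Y_m$ be paths contained in $F$ with pairwise distances greater than $r$. Suppose that they are divided into $n$ groups, and that the union of each group has diameter at most $\ell$. Then*

$$\Phi(r)-\Phi(\ell+2r)\ge\sum_{k=1}^m\operatorname{diam}Y_k-n(\ell+2r).$$

**Proof.** Take any finite cover of $F$ by sets of diameter at most $r$. Each set meets at most one $Y_k$.

The sets meeting $Y_k$ have total diameter at least $\operatorname{diam}Y_k$. To see this, let $y$ be one of two farthest points of $Y_k$. The map $d(y,\cdot)$ sends $Y_k$ onto an interval of length $\operatorname{diam}Y_k$, and it sends each covering set into an interval no longer than the diameter of that set.

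For each group, replace all sets that meet its members by their union, which has diameter at most $\ell+2r$. The result is a cover admissible for $\Phi(\ell+2r)$, and the sum of diameters has fallen by at least the stated amount. □

**Lemma 9** $\displaystyle\sum_L L|X_L|\le25000\,\gamma^{-2}\,d(R)$.

**Proof.** At scale $L$, put $r=\gamma L/16=2^{-31}L$ and $\Delta_L=\Phi(r)-\Phi(32L)$. Each difference $\Phi(2^k)-\Phi(2^{k+1})$ occurs in $\Delta_L$ for 36 values of $L$. By (7),

$$\sum_L\Delta_L\le72\,d(R). \tag{8}$$

Let $Z_L$ be a maximal subset of $X_L$ with pairwise distances greater than $10L$. We apply Lemma 8 twice.

*Comparing $X_L$ with $Z_L$.* Each $x\in X_L$ lies on a sampled path of diameter greater than $L/2$. Follow that path from $x$, in a suitable direction, until it first reaches distance $\gamma L/4$ from $x$. The resulting subpaths have diameter at least $\gamma L/4$ and pairwise distances greater than $\gamma L/2$.

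Group them by assigning each $x$ to a node of $Z_L$ within $10L$. Each group has diameter at most $\ell=20L+\gamma L/2$, and $\ell+2r\le21L$. Lemma 8 gives

$$\Delta_L\ge\frac{\gamma L}{4}|X_L|-21L|Z_L|. \tag{9}$$

*Bounding $Z_L$.* For each $z\in Z_L$, fix a forked pup $j$ of scale $L$ with $x_j=z$. Call $z$ *inner* if neither end of $P_{a_j}$ is within $3L$ of $z$. Let $n_L$ be the number of $a\in R$ with $d_a>L/2$. No point is within $3L$ of two nodes of $Z_L$, so at most $2n_L$ of these nodes fail to be inner.

For an inner node $z=x_j$, form a group of two paths.

- The first is the part of $P_{a_j}$ of length $6L$ centered at $z$. By tautness, its diameter is at least $6L-6\kappa L$.
- The second follows $P_{b_j}$ from $y_j$ until it first reaches distance $\gamma L/2$ from $y_j$. Its diameter is at least $\gamma L/2$.

Because $j$ is forked, the node $y_j$ is more than $\gamma L$ from every node of $P_{a_j}$, and hence from every point of it. The two paths are therefore more than $\gamma L/2$ apart. Since $d(z,y_j)\le2L$, both lie within $3L$ of $z$. So each group has diameter at most $6L$, and different groups are more than $4L$ apart.

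In Lemma 8, each group contributes at least

$$(6L-6\kappa L)+\frac{\gamma L}{2}-\left(6L+\frac{\gamma L}{8}\right)\ge\frac{\gamma L}{4}.$$

Consequently,

$$L|Z_L|\le\frac4\gamma\,\Delta_L+2Ln_L. \tag{10}$$

*Summing over scales.* The powers of two below $2d_a$ sum to at most $4d_a$, so $\sum_L Ln_L\le4\,d(R)$. Combining (8), (9), and (10) yields

$$\sum_L L|X_L|\le\frac4\gamma\left(72+21\left(\frac{288}{\gamma}+8\right)\right)d(R)\le25000\,\gamma^{-2}\,d(R).\qquad\square$$

**Proof of Proposition 1.** Every pup of $B$ is aligned or forked. By (6) and Lemmas 7 and 9,

$$d(B)\le\bigl(400+600\cdot25000\,M\gamma^{-2}\bigr)d(R)\le2\cdot10^7\,M\gamma^{-2}\,d(R).$$

Now $d(R)\le256\epsilon S$, $\gamma^{-2}=2^{54}<2\cdot10^{16}$, and $\epsilon M=10^{-28}$. It follows that $d(B)<S/10$, which contradicts Lemma 6. This proves Proposition 1 and completes the proof of Theorem 1. □

## 5 Conclusions

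On planar networks, the answer to the question of Bossert and Magnanti depends on whether travel can be reversed. With equal costs in both directions, a sequence of discounted shortest path computations achieves a ratio below 2. With arbitrary one-way arcs, no polynomial algorithm does so unless $\mathcal P=\mathcal{NP}$.

Our value of $\delta$ is about $10^{-34}/M$. We have not optimized it, and it has no numerical significance in practice. The best ratio for two-way planar networks remains to be determined.

Two further questions arise. The networks of Theorem 2 allow no return trips, whereas a one-way city street can usually be reversed by going around the block. Does Theorem 1 extend to networks in which $d(v,u)/d(u,v)$ is bounded? Also, our analysis starts from an integral NLP solution. It would be useful to know whether the guarantee holds against the linear program strengthened by the cuts of [4].

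## A Hardness on Planar Acyclic Networks

**Proof of Theorem 2.** An instance of Label Cover consists of a bipartite graph $(U,V,E)$ and, for each edge $e$, a surjection $\pi_e:\{1,\dots,m\}\to\{1,\dots,n\}$. A labeling $\lambda$ gives each $u\in U$ a label in $\{1,\dots,m\}$ and each $v\in V$ a label in $\{1,\dots,n\}$. It satisfies $e=uv$ if $\pi_e(\lambda(u))=\lambda(v)$. For every $\sigma>0$ there are constants $m,n$ for which it is $\mathcal{NP}$-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than $\sigma|E|$ edges [1, 11].

We represent labels by lanes along which a pup can drift in only one direction, as in the monotone grid tiling of Marx and Sidiropoulos [10]. Repeating the instance makes the drift negligible.

**Construction.** Fix a large integer $T$. Draw horizontal bands indexed by $(s,u)\in\{1,\dots,T\}\times U$, in lexicographic order from north to south. Draw vertical bands indexed by $(t,v)\in\{1,\dots,T\}\times V$, in lexicographic order from west to east.

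A horizontal band has $m$ eastbound lanes, numbered from the north. A vertical band has $n$ southbound lanes, numbered from the west. Each band has one pup, whose origin feeds all lanes of the band and whose destination is fed by all of them. Every crossing in the drawing is a node.

If $e=uv\in E$, call the meeting of bands $(s,u)$ and $(t,v)$ a *junction*, and modify it as follows.

1. Just north of the horizontal band, vertical lane $b$ splits into adjacent southbound *tracks*, one for each $a\in\pi_e^{-1}(b)$, in increasing order from west to east. They merge again just south of the band.
2. The node where track $a$ crosses horizontal lane $a$ is replaced by a *toll arc* of cost 1. The arcs from the north and west enter its tail, and the arcs to the south and east leave its head.

All other arcs cost 0. The network is planar and acyclic. Dispatching arcs in topological order implements any NLP solution, so Pup Matching and its NLP formulation have the same value. There are $T^2|E|$ junctions.

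**Satisfiable instances.** Given a labeling that satisfies every edge, send each pup along the lane given by its label. At a junction for $uv$, the southbound pup takes track $\lambda(u)$. The two pups share one toll arc, so the total cost is $T^2|E|$.

**Instances of small value.** A pup cannot leave its band, since it could not return. Its lane number never decreases, where a track counts as part of its lane.

Let block $(s,t)$ be the region where the bands $(s,\cdot)$ meet the bands $(t,\cdot)$. Call a pup *steady* in a block if its lane number is constant there. An eastbound pup is unsteady in fewer than $m$ blocks, and a southbound pup in fewer than $n$. Hence at most $(m+n)T|E|$ junctions involve a pup that is unsteady in their block.

Consider any other junction. The eastbound pup, steady in lane $a$, uses toll arc $a$. We claim that the southbound pup, steady in lane $b$, uses a toll arc $a'$ with $\pi_e(a')=b$.

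Write $\pi_e^{-1}(b)=\{a_1<\dots<a_k\}$, and suppose that the pup leaves horizontal lane $a_i$ on track $a_{f(i)}$. The function $f$ is nondecreasing. Take the largest $i$ with $f(i)\ge i$, which exists because $f(1)\ge1$. Either $i=k$, or $f(i)\le f(i+1)\le i$. In both cases $f(i)=i$, so the pup leaves lane $a_i$ on track $a_i$ and uses toll arc $a_i$. This proves the claim.

The junction therefore costs at least 2 unless $\pi_e(a)=b$. In each block, the lanes of the steady pups extend to a labeling, so this equality holds at no more than $\sigma|E|$ of the junctions under consideration. The total cost is at least

$$2\left(1-\sigma-\frac{m+n}{T}\right)T^2|E| .$$

Choosing first $\sigma$ small and then $T$ large makes the ratio between the two cases exceed $\beta$. Giving each free arc the cost $1/(K|A|)$ changes the optimum by at most 1, so the result also holds with positive costs. □
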